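\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{Corr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tT}{\tilde{T}}
\newcommand{\Rc}{R^{\mathrm{cap}}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{\textbf{Nonnegative unbiased estimation of the Moment Generating Function: limits to variance reduction by control variates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Control variate estimators of a Moment Generating Function are unbiased but can be negative. We bound from below the variance of every estimator that is both unbiased and nonnegative, whatever the source data. For a target in the Weibull domain of attraction, no such estimator keeps a gain over the empirical one when the argument $u$ grows at a fixed sample size $n$. We find the order of $n$ beyond which the full gain of oracle control variates returns. For a continuous target and the best possible source, the optimum is obtained exactly for every $n$. For a standard Gaussian target, the gain is lost at $u\sim\sqrt{(2/3)\log n}$.

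\section{Introduction}\label{sec:intro}

The Moment Generating Function (MGF) of a real random variable $T$, and its empirical version (EMGF) based on $n$ i.i.d.\ copies, are
\[
M(u)=\E[\exp(uT)],\qquad \widehat M_n(u)=\frac1n\sum_{i=1}^n\exp(uT_i).
\]
The EMGF is very noisy for large $u$. \citet{BMBN} correct it with the control variate $\exp(uS)$, where $S$ is a \emph{source} variable observed together with the \emph{target} $T$. Unlike smoothing, this correction keeps the estimator unbiased. They show, under regular variation conditions, that a fixed fraction of the variance is still removed as $u\to+\infty$ if $T$ and $S$ are asymptotically dependent and have the same negative Extreme Value Index (EVI). Their limit does not require $n$ to grow.

The correction gives up another property of the EMGF, which is its sign. A sample with one extreme source value and no extreme target value can produce a negative estimate. This matters because $M(u)$ is the normalising constant of an exponentially tilted law. Methods that rely on unbiased estimates of such constants, such as pseudo-marginal algorithms \citep{AR}, also need them to be nonnegative.

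We ask how much variance can be removed by \emph{any} nonnegative unbiased estimator, linear or not, from any source. There are three answers.
\begin{itemize}
\item Nonnegativity caps the control. No such estimator does better than control variates whose centred control is at most $(n-1)M(u)$ (Theorem~\ref{th:lower}). The resulting bound is asymptotically attained when the relative variance of the EMGF tends to $0$ with $n\to\infty$, or tends to infinity (Theorem~\ref{th:upper}).
\item For a continuous target and the best possible source, the optimum is explicit for every $n$ and every convex loss (Theorem~\ref{th:exact}).
\item In the Weibull domain of attraction, all gain disappears if the expected number of target observations within $1/u$ of the endpoint tends to $0$, and none is lost if it tends to infinity (Theorem~\ref{th:weibull}). If $\log M$ is regularly varying with index above $1$, there is a sharp threshold for $\log n/\log M(u)$ (Theorem~\ref{th:light}).
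\end{itemize}
The estimators that attain our bounds are tuned to the true law, as is the optimal coefficient of \citet{BMBN}. They stay nonnegative and unbiased if the tuning is wrong.

Without the sign constraint, the efficiency bound for this sampling scheme is known \citep{ZBC,KWBN}. Positive weights can match control variates asymptotically for a fixed integrand, but they are in general biased \citep{GS}. \citet{JT} study whether nonnegative unbiased estimators exist, by a coupling argument similar to our Lemma~\ref{lem:hall}. The closest work in method is \citet{CK}, who obtain minimum-variance nonnegative unbiased estimators for coordinated sampling by differentiating a convex hull. Our hull is of the same kind, and is related to the ironing of \citet{Mye}. To realise it by weights we adapt the separation argument of \citet{Bor} for auctions. To our knowledge, the bounds and thresholds below are new.

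Section~\ref{sec:cv} gives the general bounds, and Section~\ref{sec:asymp} their consequences for large $u$. Section~\ref{sec:ex} contains examples. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Variance reduction with nonnegative estimators}\label{sec:cv}

Let $Z=(T,S)$ have law $P$, with $T$ non-degenerate. The source $S$ may be a vector, so several sources are covered. We observe $n\ge2$ i.i.d.\ pairs $Z_i=(T_i,S_i)$ and $m\ge1$ further independent source values $S_{n+1},\dots,S_{n+m}$. We write $m=\infty$ when the whole law of $S$ is known instead. Fix $u>0$ with $M(2u)<\infty$, and set
\[
\tT=\exp(uT),\qquad M=M(u),\qquad f(S)=\E[\tT\mid S],\qquad \lambda=\frac{m}{n+m},
\]
with $\lambda=1$ if $m=\infty$. Moments are taken under $P$ unless stated otherwise.

\begin{defin}[Optimal nonnegative variance reduction factor]\label{def:class}
Let $\mathcal U^+$ be the set of measurable functions $\delta\ge0$ of the data such that $\E_Q[\delta]=\E_Q[\tT]$ for every law $Q$ of $(T,S)$ with $\E_Q[\tT]<\infty$. If $m=\infty$, this is required only when $Q$ and $P$ have the same source marginal. Define
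\[
R^+=\inf_{\delta\in\mathcal U^+}\frac{\var(\delta)}{\var(\widehat M_n(u))}.
\]
\end{defin}

The EMGF belongs to $\mathcal U^+$, so $R^+\le1$. If negative values are allowed, the best control is $f(S)$ and the infimum becomes
\[
R^0=1-\lambda\,\frac{\var(f(S))}{\var(\tT)}.
\]
The factor $1-\lambda\corr(\tT,\exp(uS))^2$ of \citet{BMBN} is at least $R^0$. The difference $R^+-R^0$ is the price of nonnegativity.

\begin{theorem}\label{th:lower}
Let $c=M+(n-1)M/\lambda$. For every source and all $n$ and $m$,
\begin{align}
R^+&\ \ge\ \Rc:=R^0+\lambda\,\frac{\E[(f(S)-c)_+^2]}{\var(\tT)},\label{eq:cap}\\
R^+&\ \ge\ 1-\frac{(n-1)M^2}{\var(\tT)}.\label{eq:one}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:p1}. By \eqref{eq:cap}, the part of the ideal control above $c$ cannot be used. By \eqref{eq:one}, source data can lower the relative variance $\var(\delta)/M^2$ by less than $1$, however large it was for the EMGF.

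To approach \eqref{eq:cap}, we apply the capped control multiplicatively. The construction is a leave-one-out form of the product estimator of \citet{Rob}, truncated at zero and then renormalised so that the truncation causes no bias.

\begin{defin}[Nonnegative control variates MGF estimator]\label{def:est}
Let $g=\min(f,c)$. Let $\bar g$ be the mean of $g(S_{n+1}),\dots,g(S_{n+m})$, or $\E[g(S)]$ if $m=\infty$. Set
\[
D_i=\frac{\lambda}{nM}\sum_{j\le n,\ j\ne i}\big(g(S_j)-\bar g\big),\qquad
W_i=\frac{(1-D_i)_+}{\langle(1-D_i)_+\rangle},\qquad
\widehat M^+_n(u)=\frac1n\sum_{i=1}^nW_i\tT_i .
\]
Here $\langle\cdot\rangle$ is the average over all permutations of the $n+m-1$ values $(S_j)_{j\ne i}$, or the expectation under the known source law if $m=\infty$.
\end{defin}

Since $\langle D_i\rangle=0$, the denominator is at least $1$. Under every law in Definition~\ref{def:class}, $W_i$ has mean $1$ and is independent of $Z_i$. Hence $\widehat M_n^+(u)\in\mathcal U^+$. This remains true if $g$ and $M$ are replaced by any bounded function and any positive constant. The performance of the estimator is governed by
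\[
\sigma^2=\frac{\var(\tT)}{nM^2},\qquad
\varepsilon=\E\Big[\frac{\tT}{M}\min\Big(1,\frac{\tT}{nM}\Big)\Big]\le\min\Big(1,\sigma^2+\frac1n\Big).
\]

\begin{theorem}\label{th:upper}
Consider a sequence of problems in which $P$, $u$, $n$ and $m$ may all vary. If $\varepsilon\to0$ or $\sigma^2\to\infty$, then $R^+-\Rc\to0$. If $\varepsilon\to0$ and $\liminf\lambda>0$, then
\[
\var(\widehat M^+_n(u))=\big(\Rc+o(1)\big)\var(\widehat M_n(u)).
\]
\end{theorem}

The proof is in Section~\ref{sec:p2}. It needs no assumption on the tails or on the dependence beyond $M(2u)<\infty$.

Outside these two regimes, \eqref{eq:cap} need not be sharp. For the best source we can nevertheless solve the problem exactly. Suppose that $T$ has a continuous distribution function $F$. Put $U_i=1-F(T_i)$ and $y(x)=\exp(uF^{-1}(1-x))$, so that $y$ is nonincreasing and $\tT_i=y(U_i)$ almost surely. Define $\Lambda$ on $[0,1]$ by
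\[
\Lambda(p_n(x))=\int_0^xy(z)\,dz,\qquad p_n(x)=1-(1-x)^n .
\]
Let $\bar\Lambda$ be its least concave majorant. The variable $V=p_n(\min_iU_i)$ is uniform on $[0,1]$.

\begin{theorem}\label{th:exact}
Let $F$ be continuous and $\Delta=\bar\Lambda'(V)$.
\begin{enumerate}
\item[(i)] For every source, every $m$, every $\delta\in\mathcal U^+$ and every convex $\varphi:\mathbb R\to\mathbb R$, we have $\E[\varphi(\delta)]\ge\E[\varphi(\Delta)]$.
\item[(ii)] If $m=\infty$ and $S=T$ under $P$, there are weights $W_i(S_1,\dots,S_n)\ge0$ such that $n^{-1}\sum_iW_i\tT_i$ belongs to $\mathcal U^+$ and equals $\Delta$ $P$-almost surely.
\end{enumerate}
Hence the minimum of $R^+$ over all sources and all $m$ is
\[
\frac{n}{\var(\tT)}\Big(\int_0^1\bar\Lambda'(p)^2\,dp-M^2\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:p3}. In (ii) the source is perfect, but the estimator must remain valid if it is not. The minimum is $0$ exactly when $\Lambda(p)\le Mp$ for all $p$, that is, when
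\[
\E[\tT\,\ind\{T>t\}]/M\ \le\ \Pb\big(\max_{i\le n}T_i>t\big)\qquad\text{for all }t.
\]
Thus a perfect source removes all the variance if and only if the sample maximum stochastically dominates the tilted law.

\section{Extremal behaviour of nonnegative MGF estimates}\label{sec:asymp}

We now fix the law of $T$ and let $u\to+\infty$. The sample sizes $n$ and $m$ may depend on $u$.

\subsection{Targets with a finite endpoint}

As in \citet{BMBN}, suppose that $T$ has a finite upper endpoint $t^*$ and that
\begin{equation}\label{eq:rv}
\Pb(T>t^*-1/u)\sim u^{1/\gamma}L(u)\qquad(u\to+\infty),
\end{equation}
where $\gamma<0$ is the EVI and $L$ is slowly varying. Put $\alpha=-1/\gamma$. By Karamata's Tauberian theorem \citep[Section 1.7]{BGT}, the effective sample size
\begin{equation}\label{eq:neff}
\neff:=nM(u)e^{-ut^*}\quad\text{satisfies}\quad \neff\sim\Gamma(1+\alpha)\,n\,\Pb(T>t^*-1/u).
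\end{equation}
For $0<\mu<\infty$, let $\tau=\mu/\Gamma(1+\alpha)$ and $\phi(x)=\exp(-(x/\tau)^{1/\alpha})$. Define
\[
\Lambda_\infty(p)=\int_0^{-\log(1-p)}\phi(x)\,dx,\qquad
\Psi_\gamma(\mu)=\frac{2^\alpha}{\mu}\Big(\int_0^1\bar\Lambda_\infty'(p)^2\,dp-\mu^2\Big),
\]
where $\bar\Lambda_\infty$ is the least concave majorant of $\Lambda_\infty$ on $[0,1]$.

\begin{theorem}\label{th:weibull}
Assume \eqref{eq:rv} and $\neff\to\mu\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\mu=0$, in particular if $n$ is fixed, then $R^+\to1$ for every source and every $m$.
\item[(ii)] If $\mu=\infty$, then $R^+-R^0\to0$ for every source and every $m$.
\item[(iii)] If $0<\mu<\infty$, $m=\infty$ and $\limsup R^0<1$, then $\limsup R^+<1$.
\item[(iv)] If $0<\mu<\infty$ and $F$ is continuous, then $\liminf R^+\ge\Psi_\gamma(\mu)$ for every source and every $m$, and $R^+\to\Psi_\gamma(\mu)$ when $S=T$ and $m=\infty$.
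\end{enumerate}
Moreover, $\Psi_\gamma(\mu)=0$ if and only if $\gamma\ge-1$ and $\mu\ge1$, and
\[
\Psi_{-1}(\mu)=\frac{2(1-\mu)^2}{2-\mu}\qquad(0<\mu\le1).
\]
\end{theorem}

The proof is in Section~\ref{sec:p4}. At fixed $n$, the gain in Theorem~1 of \citet{BMBN} is therefore available only to unbiased estimators that can be negative. Equal EVIs, equal endpoints and perfect dependence do not change this. Once $\neff\to\infty$, nonnegative estimators do asymptotically at least as well as their estimator. In between, there is a transition at $\gamma=-1$: below this value, even a perfect source leaves a positive fraction of the variance at every finite $\mu$.

Part (i) is stable in two respects. First, the lower bounds only use unbiasedness under laws that have the same upper tails as $P$ (see the end of Section~\ref{sec:p0}). Knowing the endpoints, the EVIs and the extremal dependence is thus of no help. Second, a small bias permits only a small gain. If $\mu=0$ and $\delta\ge0$ has relative bias at most $\beta$ under every law in Definition~\ref{def:class}, then Section~\ref{sec:p4} shows that
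\begin{equation}\label{eq:bias}
\liminf\frac{\var(\delta)}{\var(\widehat M_n(u))}\ge(1-2^{\alpha+1}\beta)_+^2 .
\end{equation}

\subsection{Unbounded targets}

For unbounded targets, the gain can vanish even though the EMGF has a vanishing relative variance.

\begin{theorem}\label{th:light}
Suppose that $\log M(u)$ is finite for all $u>0$ and regularly varying at $+\infty$ with index $q>1$. Suppose that $\log n/\log M(u)\to\ell\in[0,\infty]$, and let
\[
\ell^*=q\,2^{q-1}-1 .
\]
For every source and every $m$, we have $R^+\to1$ if $\ell<\ell^*$, and $R^+-R^0\to0$ if $\ell>\ell^*$.

If $T$ is standard Gaussian with distribution function $\Phi$, $\log n=\frac32u^2+zu+o(u)$ for some real $z$, and $\lambda\to\lambda_0>0$, then
\[
\liminf R^+\ge1-\lambda_0\Phi(z)
\]
for every source, and $R^+$ converges to this value when $S=T$.
\end{theorem}

The proof is in Section~\ref{sec:p5}. For a Gaussian target, the law of large numbers for the EMGF has its threshold at $\ell=1$ and the central limit theorem at $\ell=4$ \citep{BBM}. The relative variance $(e^{u^2}-1)/n$ has its threshold at $\ell=2$. Theorem~\ref{th:light} adds a distinct one at $\ell^*=3$. For $2<\ell<3$, the relative variance of the EMGF decays like a power of $n$, and yet no nonnegative unbiased estimator reduces it by a fixed fraction.

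\section{Worked examples}\label{sec:ex}

Let $-T$ be standard exponential, so that $t^*=0$, $\gamma=-1$ and $M(u)=1/(1+u)$. Take $S=T$ and $m=\infty$. The control variate factor of \citet{BMBN} is then $0$ for all $u$. Here $y(x)=(1-x)^u$ and $\Lambda(p)=M\{1-(1-p)^{(u+1)/n}\}$. This function is convex if $u\le n-1$ and concave otherwise, so Theorem~\ref{th:exact} gives
\[
R^+=0\quad\text{if }u\le n-1,\qquad
R^+=\frac{(2u+1)(u+1-n)^2}{u^2(2u+2-n)}\quad\text{if }u>n-1 .
\]
For $n=10$ the values are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$u$ & 9 & 19 & 49 & 99 & 999\\ \hline
$R^+$ & 0 & 0.360 & 0.733 & 0.866 & 0.987
\end{tabular}
\end{center}
For every $u\ge n-1$ the optimum is attained by $n^{-1}\exp\{uT_J-(n-1)S_J\}$, where $J$ is the index of the largest source value. This estimator is unbiased because $\Pb(J=i\mid Z_i)=e^{(n-1)S_i}$, and it equals $\Delta$ under $P$.

Consider next the Generalized Pareto target with scale $0.1$ and $\gamma=-0.5$ simulated by \citet{BMBN}. It satisfies $\Pb(t^*-T<x)=25x^2$ for $0\le x\le0.2$. At their largest argument $u=150$, we get $\neff\approx n/450$ and $\var(\tT)/M^2\approx111.5$. With $n=20$ pairs, \eqref{eq:one} gives $R^+\ge0.82$ for every source. With the $10^6$ pairs that they use to evaluate correlations, the cap is inactive and $\Rc=R^0$.

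\section{Discussion}\label{sec:conclu}

For unbiased estimators of arbitrary sign, the benefit of a source at large $u$ is a matter of dependence. For nonnegative ones it also requires enough target observations, and no amount of source data can replace them. Our lower bounds apply in particular to every unbiased estimator that is itself the MGF of a random probability measure.

Three questions remain. When $\neff$ has a finite positive limit, we have found the limit of $R^+$ only for the best source. Our weights need not sum to $n$, and we have not determined the cost of that additional constraint. Finally, the cost of learning the tuning from data is not studied here.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

\subsection{Two constraints on nonnegative unbiased estimators}\label{sec:p0}

For a measurable set $A$ of values of $Z$, let $\mathcal H_A$ be the event that $Z_i\in A$ for some $i\le n$.

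\begin{lemma}\label{lem:hall}
Every $\delta\in\mathcal U^+$ satisfies $\E[\delta\,\ind_{\mathcal H_A}]\ge\E[\tT\,\ind_A(Z)]$.
\end{lemma}

\begin{proof}
For $K>0$, replace each $T_i$ by $T_i-K\ind_A(Z_i)$ and keep all source values. The new data come from a law $Q$ with the same source marginal as $P$. They coincide with the original data outside $\mathcal H_A$. Since $\delta\ge0$,
\[
M-\E[\delta\,\ind_{\mathcal H_A}]=\E[\delta\,\ind_{\mathcal H_A^c}]\le\E_Q[\delta]=M-(1-e^{-uK})\,\E[\tT\,\ind_A(Z)].
\]
Let $K\to\infty$.
\end{proof}

The second lemma describes the projection of $\delta$ in the sense of \citet{Haj}.

\begin{lemma}\label{lem:proj}
If $\delta\in\mathcal U^+$ has finite variance, there is a centred square-integrable function $h(S)\le(n-1)M$ such that
\begin{equation}\label{eq:proj}
\var(\delta)\ge\frac1n\var(\tT-h(S))+\frac1m\var(h(S)),
\end{equation}
where the last term is $0$ if $m=\infty$.
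\end{lemma}

\begin{proof}
Let $\psi(z)=\sum_{i\le n}(\E[\delta\mid Z_i=z]-M)$. If $m<\infty$, let $h(s)=\sum_{i>n}(\E[\delta\mid S_i=s]-M)$. Take a bounded centred function $k(Z)$. For small $|\theta|$, unbiasedness under $(1+\theta k)P$ reads
\[
\E\Big[\delta\prod_{i\le n}(1+\theta k(Z_i))\prod_{i>n}(1+\theta k_0(S_i))\Big]=M+\theta\,\E[\tT k],\qquad k_0(S)=\E[k\mid S].
\]
Both sides are polynomials in $\theta$, and their linear terms give $\E[(\psi+h)k]=\E[\tT k]$. As $k$ is arbitrary and $\psi+h$ is centred,
\begin{equation}\label{eq:psi}
\psi(Z)=\tT-M-h(S)\quad\text{almost surely.}
\end{equation}
If $m=\infty$, the same computation gives $\E[(\tT-\psi)k]=0$ for all bounded $k$ with $\E[k\mid S]=0$. So $\tT-M-\psi$ is a centred function of $S$. We call it $h$, and \eqref{eq:psi} holds again.

The variance of $\delta$ is at least the sum of the variances of its conditional expectations given each independent observation. By the Cauchy--Schwarz inequality, this sum is at least $\E[\psi^2]/n+\E[h^2]/m$. This proves \eqref{eq:proj}.

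Finally, $\ind_{\mathcal H_A}\le\sum_{i\le n}\ind_A(Z_i)$. Lemma~\ref{lem:hall} thus yields $\E[(\psi+nM)\ind_A]\ge\E[\tT\ind_A]$ for all $A$. Hence $\psi+nM\ge\tT$ almost surely, and \eqref{eq:psi} gives $h\le(n-1)M$.
\end{proof}

\paragraph{Laws with the same upper tails.} Suppose that $S$ is real and that neither $T$ nor $S$ has an atom at its upper endpoint, $t^*$ or $s^*$. Let $E_j=\{T\le t_j,\ S\le s_j\}$, where $t_j$ and $s_j$ increase strictly to these endpoints. Both lemmas hold if unbiasedness is required only under laws that coincide with $P$ outside some $E_j$. For Lemma~\ref{lem:hall}, apply the proof to $A\cap E_j$ and let $j\to\infty$. For Lemma~\ref{lem:proj}, use functions $k$ that vanish outside $E_j$. On each $E_j$, the function $\tT-\psi-h$ is then constant if $m<\infty$, and $\tT-\psi$ is a function of $S$ if $m=\infty$. Since $\Pb(E_j)\uparrow1$, \eqref{eq:psi} follows. The lower bounds in Theorems~\ref{th:lower} and~\ref{th:exact} use unbiasedness under other laws only through these two lemmas.

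\subsection{Proof of Theorem~\ref{th:lower}: lower bounds}\label{sec:p1}

Let $\delta\in\mathcal U^+$ have finite variance. Since $1+n/m=1/\lambda$, Lemma~\ref{lem:proj} gives
\begin{align*}
n\var(\delta)&\ge\var(\tT)-2\,\E[(f-M)h]+\lambda^{-1}\E[h^2]\\
&=\var(\tT)-\lambda\var(f)+\lambda\,\E[(f-M-h/\lambda)^2].
\end{align*}
The bound on $h$ implies $f-M-h/\lambda\ge f-c$, and \eqref{eq:cap} follows.

For $x>0$, apply Lemma~\ref{lem:hall} to $A=\{\tT>nx\}$. As $\Pb(\mathcal H_A)\le n\Pb(Z\in A)$,
\[
\E[(\delta-x)_+]\ge\E[(\delta-x)\ind_{\mathcal H_A}]\ge\E[(\tT-nx)_+].
\]
Integrating over $x>0$ gives $\E[\delta^2]\ge\E[\tT^2]/n$. Subtracting $M^2$ proves \eqref{eq:one}. \qed

\subsection{Proof of Theorem~\ref{th:upper}: attaining the capped bound}\label{sec:p2}

\begin{lemma}\label{lem:tail}
Let $D$ be a finite sum of independent centred variables $\xi_j\le1$, with $v=\var(D)\le1$. Then $\|(D-1)_+\|_2\le v$.
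\end{lemma}

\begin{proof}
The product $\Pi=\prod_j(1-\xi_j)$ is nonnegative, so $(D-1)_+\le|\Pi-1+D|$. The variable $\Pi-1+D$ is the sum of the orthogonal terms $\prod_{j\in I}(-\xi_j)$ over $|I|\ge2$. Its second moment is therefore at most $\sum_{k\ge2}v^k/k!\le v^2$.
\end{proof}

\paragraph{Reductions.} The function $H(x)=x^2-(x-c)_+^2$ is convex. For $x\ge0$ it satisfies $\min(x,c)^2\le H(x)\le2x\min(x,c)$. Also $\lambda c\le nM\le c$. By Jensen's inequality,
\begin{equation}\label{eq:huber}
\lambda\,\E[g^2]\le\lambda\,\E[H(f)]\le\lambda\,\E[H(\tT)]\le2\,\E[\tT\min(\tT,nM)]=2nM^2\varepsilon .
\end{equation}
Consequently
\begin{equation}\label{eq:gain}
0\le R^+-\Rc\le1-\Rc=\lambda\,\frac{\E[H(f)]-M^2}{\var(\tT)}\le\min\Big(\lambda,\frac{2\varepsilon}{\sigma^2}\Big).
\end{equation}
This settles the cases $\sigma^2\to\infty$ and $\lambda\to0$. By passing to subsequences, it remains to prove the last claim of the theorem.

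Assume then that $\varepsilon\to0$ and $\lambda\ge1/B$ for a constant $B\ge1$. Shift $T$ so that $M=1$. Since $\varepsilon\ge\E[\tT\ind\{\tT\ge1/2\}]/(2n)\ge1/(4n)$, we have $n\to\infty$. Below, $K$ denotes constants that depend only on $B$.

\paragraph{The weights are almost linear.} Write $D_1=\sum_{j\ge2}\xi_j$, where
\[
\xi_j=\frac\lambda n\big(g(S_j)-\E[g]\big)\quad(j\le n),\qquad
\xi_j=-\frac{\lambda(n-1)}{nm}\big(g(S_j)-\E[g]\big)\quad(j>n).
\]
The second group is absent if $m=\infty$. From $0\le g\le c$, $\E[g]\le1$, $\lambda c\le n$ and $n/m\le B$, we get $-B\le\xi_j\le1$ for all $j$. Since $1/n+1/m=1/(n\lambda)$ and $\var(g)\le\var(f)\le\var(\tT)$, \eqref{eq:huber} gives
\[
v:=\var(D_1)\le\frac{\lambda\var(g)}n\le\min(\sigma^2,2\varepsilon)\to0 .
\]
Let $r_i=\langle(D_i-1)_+\rangle$. The denominator of $W_i$ is $1+r_i$, so
\[
W_i=1-D_i+\zeta_i,\qquad \zeta_i=(D_i-1)_+-\frac{r_i}{1+r_i}(1-D_i)_+ .
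\]
As $(1-D_1)_+\le1+B+(-D_1-B)_+$, we have
\[
|\zeta_1|\le(D_1-1)_++(1+B)r_1+(-D_1-B)_+ .
\]
Apply Lemma~\ref{lem:tail} to $D_1$ and to $-D_1/B$, and Jensen's inequality to $r_1$. This gives $\|\zeta_1\|_2\le(B+3)v$. Moreover $|\zeta_1|\le|1-D_1|$, and Rosenthal's inequality gives $\E[D_1^8]\le K(v^4+B^6v)\le K$. By H\"older's inequality,
\begin{equation}\label{eq:zeta}
\E[\zeta_1^2]\le Kv^2,\qquad \E[\zeta_1^4]\le\E[\zeta_1^2]^{2/3}\,\E[\zeta_1^8]^{1/3}\le Kv^{4/3}.
\end{equation}

\paragraph{The variance.} Let $\hat g=n^{-1}\sum_{i\le n}g(S_i)$. Then $\widehat M_n^+(u)=X_0+X_1-X_2+X_3$, with
\begin{align*}
X_0&=\widehat M_n(u)-\lambda(\hat g-\bar g),& X_1&=\frac\lambda n(\hat g-\bar g),\\
X_2&=\frac1n\sum_{i\le n}(\tT_i-1)D_i,& X_3&=\frac1n\sum_{i\le n}\tT_i\zeta_i .
\end{align*}
For the main term, $n\var(X_0)=\var(\tT)-\lambda\var(f)+\lambda\var(f-g)$. Since $f-g=(f-c)_+$, this gives $\var(X_0)\le\sigma^2\Rc$. Also $\E[X_1^2]\le\sigma^2/n^2$.

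In $X_2$, the variable $D_i$ is independent of $Z_i$. Moreover $D_1-\xi_2=D_2-\xi_1$ is centred and independent of $(Z_1,Z_2)$. Expanding the square gives
\[
\E[X_2^2]=\sigma^2v+\frac{n-1}n\cov(\tT_2,\xi_2)^2\le2\sigma^2v .
\]
For the last term, the Cauchy--Schwarz inequality gives $X_3^2\le\widehat M_n(u)\cdot n^{-1}\sum_i\tT_i\zeta_i^2$. By symmetry, and because $\tT_1$ is independent of $(\zeta_1,\tT_2,\dots,\tT_n)$,
\[
\E[X_3^2]\le\frac{\E[\tT^2]}n\,\E[\zeta_1^2]+\E\Big[\zeta_1^2\,\frac1n\sum_{j=2}^n\tT_j\Big]
\le(\sigma^2+1)\,\E[\zeta_1^2]+\sigma\,\E[\zeta_1^4]^{1/2}.
\]
With \eqref{eq:zeta} and $v\le\sigma^2$, we obtain $\E[X_3^2]\le K\sigma^2(v^2+v+v^{1/6})$.

Thus $X_1$, $X_2$ and $X_3$ are $o(\sigma)$ in $L^2$, and $\var(\widehat M_n^+(u))\le\sigma^2(\Rc+o(1))$. Theorem~\ref{th:lower} gives the reverse inequality. \qed

\subsection{Proof of Theorem~\ref{th:exact}: the best source}\label{sec:p3}

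The function $\Lambda$ is absolutely continuous and increases from $0$ to $M$. The same holds for $\bar\Lambda$, so $\Delta\ge0$ and $\E[\Delta]=M$. The majorant is affine on each component of $\{\bar\Lambda>\Lambda\}$, and $\bar\Lambda'=\Lambda'$ almost everywhere on $\{\bar\Lambda=\Lambda\}$.

\paragraph{Part (i).} The event $\{V\le p_n(x)\}$ says that $U_i\le x$ for some $i$. So Lemma~\ref{lem:hall} gives $\E[\delta\ind\{V\le p\}]\ge\Lambda(p)$ for all $p$. For every real $a$,
\[
\E[(\delta-a)_+]\ge\max_p\{\Lambda(p)-ap\}=\max_p\{\bar\Lambda(p)-ap\}=\E[(\Delta-a)_+].
\]
Together with $\E[\delta]=\E[\Delta]$, these inequalities characterise the convex order.

\paragraph{Part (ii).} We first show that, for every Borel set $A\subset[0,1]$,
\begin{equation}\label{eq:border}
\E[\Delta\,\ind\{U_i\in A\text{ for some }i\}]\ge\int_Ay(x)\,dx .
\end{equation}
Let $U_*=\min_iU_i$. Split $[0,1]$ into the open intervals $I=(l,l')$ that $p_n$ maps onto the components of $\{\bar\Lambda>\Lambda\}$, and a remaining set $C$. Consider the events
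\[
\mathcal E_C=\{U_*\in A\cap C\},\qquad \mathcal E_I=\{U_*>l,\ U_i\in A\cap I\text{ for some }i\}.
\]
They are disjoint, because $\mathcal E_I$ implies $U_*\in I$. All of them imply the event in \eqref{eq:border}. For the first one,
\[
\E[\Delta\ind_{\mathcal E_C}]=\int_{A\cap C}\Lambda'(p_n(x))\,p_n'(x)\,dx=\int_{A\cap C}y .
\]
Let $d$ be the Lebesgue measure of $A\cap I$. Then $\Pb(\mathcal E_I)=(1-l)^n-(1-l-d)^n=p_n(l+d)-p_n(l)$. On $\mathcal E_I$, the variable $\Delta$ equals the slope of $\bar\Lambda$ on $p_n(I)$. Since $\bar\Lambda=\Lambda$ at $p_n(l)$ and $y$ is nonincreasing,
\[
\E[\Delta\ind_{\mathcal E_I}]=\bar\Lambda(p_n(l+d))-\bar\Lambda(p_n(l))\ge\int_l^{l+d}y\ge\int_{A\cap I}y .
\]
Summing these contributions proves \eqref{eq:border}.

Next we share $\Delta$ among the observations. Consider the measurable maps $\pi=(\pi_1,\dots,\pi_n)$ from $[0,1]^n$ to the probability simplex, evaluated at $(U_1,\dots,U_n)$. They form a convex, weak-$*$ compact subset of $(L^\infty)^n$. Put $y_\pi(x)=\sum_i\E[\Delta\pi_i\mid U_i=x]$. For bounded $k$, the integral $\int ky_\pi=\sum_i\E[\Delta k(U_i)\pi_i]$ is weak-$*$ continuous in $\pi$. So the functions $y_\pi$ form a convex, weakly compact subset of $L^1(0,1)$.

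If $y$ were outside this set, the Hahn--Banach theorem would give a bounded Borel function $k$ with
\[
\int ky>\sup_\pi\int ky_\pi=\E\big[\Delta\max_ik(U_i)\big].
\]
As $\int y=\E[\Delta]$, we may add a constant to $k$ and assume $k\ge0$. Integrating \eqref{eq:border} with $A=\{k>a\}$ over $a>0$ then gives a contradiction.

Hence $y=y_\pi$ for some $\pi$. Since $\Delta$ is symmetric, averaging $\pi$ over relabellings of the observations gives $\E[\Delta\pi_i\mid U_i]=y(U_i)/n$ for each $i$. Define $W_i=n\Delta\pi_i/y(U_i)$, where each $U_j$ is now computed from the source as $1-F(S_j)$. Under any law $Q$ with source marginal $F$, we have $\E_Q[W_i\mid Z_i]=1$. So $n^{-1}\sum_iW_i\tT_i\in\mathcal U^+$. Under $P$ we have $\tT_i=y(U_i)$, and this estimator equals $\Delta\sum_i\pi_i=\Delta$. \qed

\subsection{Proof of Theorem~\ref{th:weibull}: finite endpoint}\label{sec:p4}

Shift $T$ so that $t^*=0$. Then $\tT\le1$ and $\neff=nM$. By \eqref{eq:rv} and \eqref{eq:neff}, $M(u)$ is regularly varying with index $-\alpha$. Hence $M\to0$ and
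\begin{equation}\label{eq:varw}
\var(\tT)\sim M(2u)\sim2^{-\alpha}M .
\end{equation}

\paragraph{Parts (i) and (ii).} By \eqref{eq:one} and \eqref{eq:varw}, $1-R^+\le(2^\alpha+o(1))\neff$, which proves (i). If $\neff\to\infty$, then $\varepsilon\le1/\neff\to0$. Eventually $f\le1\le nM\le c$, so that $\Rc=R^0$. Theorem~\ref{th:upper} gives (ii).

\paragraph{Part (iii).} Here $n\to\infty$. Take a subsequence along which $R^+$ tends to its upper limit and $b=n\var(f)$ tends to some $b_0$. By \eqref{eq:varw} and the assumption on $R^0$, we have $0<b_0<\infty$. For $\kappa\in[0,1]$, let
\[
\delta_\kappa=\frac1n\sum_{i=1}^n\tT_i\prod_{j\le n,\ j\ne i}\{1-\kappa(f(S_j)-M)\}.
\]
The factors are nonnegative and have mean $1$, so $\delta_\kappa\in\mathcal U^+$. By independence,
\begin{align*}
\E[(n\delta_\kappa)^2]&=nM(2u)\Big(1+\frac{\kappa^2b}n\Big)^{n-1}+n(n-1)\Big(M-\frac{\kappa b}n\Big)^2\Big(1+\frac{\kappa^2b}n\Big)^{n-2}\\
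&\longrightarrow e^{\kappa^2b_0}\big\{2^{-\alpha}\mu+(\mu-\kappa b_0)^2\big\}.
\end{align*}
The choice $\kappa=0$ gives the EMGF, and the limit has derivative $-2\mu b_0<0$ at $\kappa=0$. A small fixed $\kappa>0$ therefore gives a limiting variance ratio below $1$.

\paragraph{Part (iv).} By \eqref{eq:rv} and \eqref{eq:neff}, $n\Pb(T>-z/u)\to\tau z^\alpha$ for every $z>0$. Inverting gives $y(x/n)\to\phi(x)$ for $x>0$. For $p<1$, bounded convergence yields
\[
n\Lambda(p)=\int_0^{n\{1-(1-p)^{1/n}\}}y(x/n)\,dx\longrightarrow\Lambda_\infty(p).
\]
At $p=1$ we have $nM\to\mu=\int_0^\infty\phi$. The functions are monotone and the limit is continuous, so the convergence is uniform on $[0,1]$. The concave majorants then converge uniformly, and their derivatives converge almost everywhere.

Moreover $n\Lambda(p)\le\min(-\log(1-p),nM)\le Kp$ for a constant $K$, so $0\le n\bar\Lambda'\le K$. By bounded convergence,
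\[
\var(n\Delta)\to\int_0^1\bar\Lambda_\infty'(p)^2\,dp-\mu^2 .
\]
Since $\var(n\widehat M_n(u))\to2^{-\alpha}\mu$, Theorem~\ref{th:exact} gives (iv).

\paragraph{Properties of $\Psi_\gamma$.} We have $\Psi_\gamma(\mu)=0$ if and only if $\Lambda_\infty(p)\le\mu p$ for all $p$. Equivalently, the function
\[
G(x)=\mu(1-e^{-x})-\int_0^x\phi
\]
is nonnegative. It vanishes at $0$ and at $+\infty$, and $G'(x)$ has the sign of $\chi(x)=\log\mu-x+(x/\tau)^{1/\alpha}$.
\begin{itemize}
\item If $\mu<1$, then $G'<0$ near $0$, so $G$ takes negative values.
\item If $\alpha<1$, then $G'>0$ for large $x$, so $G$ again takes negative values.
\item If $\mu\ge1$ and $\alpha\ge1$, then $\chi$ is concave with $\chi(0)\ge0$. So $G$ is first nondecreasing and then nonincreasing, and $G\ge0$.
\end{itemize}
The condition $\alpha\ge1$ is the same as $\gamma\ge-1$. Finally, if $\alpha=1$ and $\mu\le1$, the function $\Lambda_\infty(p)=\mu\{1-(1-p)^{1/\mu}\}$ is concave and $\int_0^1(\Lambda_\infty')^2=\mu/(2-\mu)$. This gives the formula for $\Psi_{-1}$. \qed

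\paragraph{Proof of \eqref{eq:bias}.} With relative bias at most $\beta$, the proof of Lemma~\ref{lem:hall} gives
\[
\E[\delta\ind_{\mathcal H_A}]\ge(1-\beta)M-(1+\beta)(M-\E[\tT\ind_A])\ge\E[\tT\ind_A]-2\beta M .
\]
Take $A=\{\tT>x\}$ and integrate over $0<x<1$. This gives $\E[\delta\max_i\tT_i]\ge M(2u)-2\beta M$. As $\E[\max_i\tT_i^2]\le nM(2u)$, the Cauchy--Schwarz inequality yields
\[
\E[\delta^2]\ge\frac{M(2u)}n\Big(1-\frac{2\beta M}{M(2u)}\Big)_+^2 .
\]
When $\mu=0$, we have $\E[\delta]^2=O(M^2)=o(M(2u)/n)$, and \eqref{eq:varw} concludes. \qed

\subsection{Proof of Theorem~\ref{th:light}: unbounded targets}\label{sec:p5}

For every $a>0$ we have $\log M(au)\sim a^q\log M$, and $M\to\infty$. Since $2^q>2$, it follows that $\var(\tT)\sim M(2u)$.

Let $\ell<\ell^*$. For $0<\theta<1$ we have $\min(\tT,nM)\le\tT^{1-\theta}(nM)^\theta$. By \eqref{eq:huber} and \eqref{eq:gain},
\[
1-\Rc\le\frac{2(nM)^\theta M((2-\theta)u)}{\var(\tT)}=M^{\theta(\ell+1)+(2-\theta)^q-2^q+o(1)}.
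\]
The limiting exponent vanishes at $\theta=0$, where its derivative is $\ell-\ell^*<0$. Choosing $\theta$ small gives $\Rc\to1$, and so $R^+\to1$.

Let $\ell>\ell^*$. Jensen's inequality and $c\ge nM$ give
\[
\Rc-R^0\le\frac{\E[(\tT-nM)_+^2]}{\var(\tT)}\le\frac{M((2+\theta)u)}{(nM)^\theta\var(\tT)} .
\]
The logarithm of the right-hand side, divided by $\log M$, tends to $(2+\theta)^q-2^q-\theta(\ell+1)$. This is negative for small $\theta>0$, so $\Rc-R^0\to0$. By the mean value theorem, $2^q-1<q2^{q-1}$. Hence $\ell>2^q-2$ and $\varepsilon\le M(2u)/(nM^2)\to0$. Theorem~\ref{th:upper} gives $R^+-R^0\to0$.

In the Gaussian case, $\varepsilon\le e^{u^2}/n\to0$, so $R^+-\Rc\to0$ for every source. By \eqref{eq:gain} and Jensen's inequality, $\Rc$ is smallest when $S=T$. For that source,
\[
\Rc=1-\lambda+\lambda\,\frac{\E[(\tT-c)_+^2]}{\var(\tT)},\qquad \log c=2u^2+zu+o(u).
\]
Under the law with density $\tT^2/M(2u)$ with respect to $P$, we can write $T=2u+N$ with $N$ standard Gaussian. By bounded convergence,
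\[
\frac{\E[(\tT-c)_+^2]}{M(2u)}=\E\Big[\big(1-e^{u(z-N+o(1))}\big)_+^2\Big]\longrightarrow1-\Phi(z).
\]
Therefore $\Rc\to1-\lambda_0\Phi(z)$ when $S=T$. \qed

\end{document}
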